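# The Price of Revealing Deterministic Rewards While Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdel Sadek, Bedaywi, Gould and Russell (2026) study a predictor who infers a reward function by watching an agent learn to optimize it. They show that some no-regret learner forces linear cumulative error, and that quickly converging Boltzmann learners allow error of roughly $\sqrt T$. We determine how far these rates improve under the most favorable learner. We assume deterministic rewards, an unknown horizon, and a predictor who knows the learner's algorithm. The environment is stateless, or an ergodic MDP with known transitions. Let $d=|\mathcal S|(|\mathcal A|-1)$ and let $\Delta_{\min}$ be the smallest action gap. For $0\le\theta<1$, the least regret compatible with cumulative $\ell_\infty$ error $O(T^\theta)$ is
$$\frac{\Delta_{\min}\log\log T}{\log\left(1+\frac1{d(1-\theta)}\right)}$$
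up to an additive constant. A Boltzmann learner allows error $o(\sqrt T)$ only if its own estimates accumulate error $\Omega(\log T)$. We find the exact leading constant for each $\theta<1/2$, and it does not vanish as $\theta\to1/2$. The lower bounds hold almost surely, for every learner and predictor and almost every reward function. The matching constructions work for every reward function.

## 1 Introduction

An assistant that learns what people want from what they do can recover only what their behavior reveals. Optimal behavior reveals little, since many reward functions share an optimal policy (Ng and Russell, 2000). An agent that is still learning may reveal more, because its mistakes also depend on its preferences.

Abdel Sadek et al. (2026) model this with two parties. A *learner* acts online and observes deterministic rewards. A *predictor* sees the states and actions, estimates the rewards in every round, and pays the sum of its errors. For no-regret learners they prove a linear lower bound (their Propositions 1 and 2), and conclude that only the best action can be learned in general. For Boltzmann learners whose estimates have cumulative error $O(\sqrt T)$, they obtain $\ell_\infty$ error $\sqrt T$ up to logarithmic factors (their Propositions 5 and 6). They ask whether their bounds are tight.

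Their lower bound uses one learner, which repeats a single action forever. This leaves open whether the obstacle is low regret itself or only that learner. The distinction matters when the learning algorithm is public, or when the learner wants to be understood. A user who nearly always picks a favorite option, for instance, can still say something about the alternatives through *when* she tries them.

In this paper we prove lower bounds that apply to every learner, and construct learners that attain them. We work in the stateless setting and in ergodic MDPs with known transitions, and the predictor knows the learner's algorithm. For learners that do not know the horizon, and for almost every reward function, we show the following.

- **No-regret learners.** The linear lower bound extends to all learners with regret $o(\log\log T)$, in the sense that no error rate $O(T^\theta)$ with $\theta<1$ is possible. Regret of order $\log\log T$ already allows *bounded* total error. Theorem 1 gives the whole tradeoff up to an additive constant.
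- **Boltzmann learners.** The rate $\sqrt T$ cannot be beaten if the learner's estimates have cumulative error $o(\log T)$. A less accurate learner can beat it. Theorem 2 gives the exact price, which jumps from zero to a positive multiple of $\log T$ at the exponent $1/2$.

In the stateless case we add two further results. Proposition 1 treats deterministic learners that know the horizon. Proposition 2 shows that no deliberate code is needed to escape linear error: the standard algorithm UCB1 allows total error $O(\log\log T)$ when the best action is unique.

## 2 Related Work

**Learning from a learner.** Jacq et al. (2019) recover rewards from an improving policy, and Petriconi et al. (2026) recover a bandit learner's internal gap estimates. The closest work besides Abdel Sadek et al. is Guo et al. (2022). They give a lower bound for every demonstrator in Bernoulli bandits, of order one over the square root of an arm's expected number of pulls. That bound comes from reward noise and does not apply to deterministic rewards. Their estimators read gaps from the times at which a confidence-bound algorithm switches arms, and Proposition 2 uses this idea.

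**Communicating through actions.** Behavior chosen to inform an observer is studied by Dragan et al. (2013) and Hadfield-Menell et al. (2016). Chan et al. (2019) observe that communicative bandit learners are easier to assist. Sokota et al. (2022) and Wu et al. (2025) send messages through an MDP, and the latter characterize the tradeoff between communication rate and average reward. Our problem has rate zero. Its difficulty is that each further digit of the reward has a deadline.

**Techniques.** Encoding a message in the position of one costly signal is classical. Verdú (1990) uses it to attain capacity per unit cost, and our constant $\Gamma_s$ is his formula applied to the Boltzmann policy. Timing channels are studied by Anantharam and Verdú (1996) and are used for estimation by Khojasteh et al. (2018). Doubly exponential schedules give the $\log\log T$ regret of posted pricing (Kleinberg and Leighton, 2003). Lower bounds that hold for almost every parameter follow the approach of Rissanen (1984). The jump in Theorem 2 resembles the loss in source coding when side information may be absent (Heegard and Berger, 1985). Our contribution is the pair of exact tradeoffs between the learner's cost and the predictor's cumulative error.

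## 3 Model and problem setting

**Background and notation.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $k=|\mathcal A|\ge2$. The reward is $R^*\in[0,1]^{\mathcal S\times\mathcal A}$, and "almost every" refers to Lebesgue measure on this cube. Both parties know the transition kernel $\mu$. We assume that it is *ergodic*: every deterministic stationary policy induces an irreducible chain. The stateless case is $|\mathcal S|=1$. Logarithms are natural and $\|\cdot\|$ is the sup norm.

There is no discounting, so we define action values by the average-reward optimality equation
$$g+Q^*(s,a)=R^*(s,a)+\sum_{s'}\mu(s'|s,a)\max_b Q^*(s',b).\tag{1}$$
A solution exists, the gain $g$ is unique, and $Q^*$ is unique up to a constant (Puterman, 1994, Chapter 8). We fix a pair $(s_0,a_0)$ and set $Q^*(s_0,a_0)=R^*(s_0,a_0)$. Then $Q^*=R^*$ in the stateless case.

The gaps are $\Delta(s,a)=\max_bQ^*(s,b)-Q^*(s,a)$. Let $\Delta_{\min}$ be the minimum over $s$ of the difference between the two largest entries of $Q^*(s,\cdot)$. Write $d=|\mathcal S|(k-1)$.

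For a known $\beta>0$ and $q\in\mathbb R^{\mathcal A}$, let $\pi^\beta(q)(a)\propto e^{\beta q(a)}$, and put $p^*_s=\pi^\beta(Q^*(s,\cdot))$. The number of visits to $s$ in the first $t$ rounds is $N_t(s)$.

### 3.1 Modeling the Learner

In round $t$ the learner sees $s_t$, plays $a_t$, and observes $R^*(s_t,a_t)$ exactly. The predictor knows the learner's algorithm and outputs $Q_t$ from the states and actions. Our lower bounds let $Q_t$ depend on round $t$, while our constructions use only earlier rounds.

Both algorithms are measurable and may share a random seed whose law does not depend on $R^*$. Except in Proposition 1, neither knows the horizon.

**No-regret learner.** The learner's cost is
$$G_T=\sum_{t\le T}\Delta(s_t,a_t).$$
In the stateless case this is its regret. In general, summing (1) along the trajectory shows that the policy regret used by Abdel Sadek et al. equals $\mathbb E G_T+O(1)$.

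**Boltzmann learner.** The learner forms an estimate $\hat Q_t$ and draws $a_t$ from $\hat p_t=\pi^\beta(\hat Q_t(s_t,\cdot))$. The draw uses fresh randomness, independent of the seed. The learner's cost is
$$L_T=\max_s\sum_{t\le T:\ s_t=s}\|\hat Q_t(s,\cdot)-Q^*(s,\cdot)\|.$$
A learner that satisfies the $f$-guarantee of Abdel Sadek et al., with $f$ nondecreasing, has $L_T\le f(T)$. Define
$$\Gamma_s=\sup_{u\ne0}\frac{\mathrm{KL}\big(\pi^\beta(Q^*(s,\cdot)+u)\,\|\,p^*_s\big)}{\|u\|},\qquad \Gamma=\sum_s\Gamma_s .$$
The supremum is attained and $0<\Gamma_s\le2\beta$ (Appendix A.1).

### 3.2 Evaluation Measures

We use the $\ell_\infty$ and KL measures of Abdel Sadek et al., with their weights $v_t(s)=\sqrt{N_{t-1}(s)/(t-1)}$ and with $v_1=1$:
$$D^{(1)}_T=\sum_{t\le T}\sum_sv_t(s)\,\|\bar Q_t(s,\cdot)-\bar Q^*(s,\cdot)\|,$$
$$D^{(2)}_T=\sum_{t\le T}\sum_sv_t(s)\,\mathrm{KL}\big(\pi^\beta(Q_t(s,\cdot))\,\|\,p^*_s\big).$$
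A bar subtracts the mean over actions, which corresponds to their $\sigma$-normalization. Centering at most doubles a norm, so our lower bounds also apply without it.

## 4 Theoretical Results

| Learner | Predictor's error | Least cost to the learner |
|---|---|---|
| No-regret | $D_T^{(r)}=O(T^\theta)$, $\theta<1$, $r\in\{1,2\}$ | $G_T=\dfrac{\Delta_{\min}\log\log T}{\log\left(1+\frac r{d(1-\theta)}\right)}\pm O(1)$ |
| Boltzmann | $D_T^{(1)}=O(T^\theta)$, $\theta>1/2$ | $L_T=O(1)$ |
| Boltzmann | $D_T^{(1)}=o(\sqrt T)$, or $D_T^{(2)}=o(\log T)$ | $L_T\sim\dfrac d{2\Gamma}\log T$ |
| Boltzmann | $D_T^{(1)}=O(T^\theta)$, $\theta<1/2$ | $L_T\sim\dfrac{d(1-\theta)}\Gamma\log T$ |

*Table 1: The price of each error rate, for $\theta\ge0$, under the assumptions of Section 3. Entries hold almost surely for almost every $R^*$.*

Table 1 summarizes the two main theorems. In almost-sure statements, implied constants may depend on $R^*$ and on the sample path. The lower bounds must allow exceptional rewards, because a predictor can always guess one reward function in advance.

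### 4.1 Learner model: *No-regret learner*

**Theorem 1.** *Fix $r\in\{1,2\}$ and $\theta\in[0,1)$, and let $\lambda=1+\frac r{d(1-\theta)}$.*

*(a) For every learner and predictor and almost every $R^*$, the following holds almost surely. If $D_T^{(r)}=O(T^\theta\log^cT)$ for some $c$, then*
$$G_T\ge\frac{\Delta_{\min}}{\log\lambda}\log\log T-O(1).$$

*(b) There are a deterministic learner, a deterministic predictor and a constant $C$ such that, for every $R^*$,*
$$\mathbb E\Big[\sup_TT^{-\theta}D_T^{(r)}\Big]\le C\qquad\text{and}\qquad G_T\le\frac{\Delta_{\min}}{\log\lambda}\log\log T+Z\quad\text{for all }T\ge3,$$
*where $Z\ge0$ is a random variable with $\mathbb EZ\le C$.* [Proof: A.2]

Part (a) also has a version in expectation. If $\mathbb ED_T^{(r)}=O(T^\theta)$, then Markov's inequality and Borel–Cantelli along powers of two give $D_T^{(r)}=O(T^\theta\log^2T)$ almost surely. Fatou's lemma then gives $\liminf\mathbb EG_T/\log\log T\ge\Delta_{\min}/\log\lambda$.

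Since $\Delta_{\min}>0$ almost everywhere (Lemma 2), applying (a) to rational $\theta$ gives an impossibility result for all learners.

**Corollary 1.** *For every learner and predictor and almost every $R^*$, the following holds almost surely. If $G_T=o(\log\log T)$, then neither $D_T^{(1)}$ nor $D_T^{(2)}$ is $O(T^\theta)$ for any $\theta<1$.*

**Discussion.** The intuition is as follows. A suboptimal action at time $t$ carries about $\log t$ nats. After suboptimal actions at times $t_1,\dots,t_j$, the predictor holds about $I_j=\sum_{i\le j}\log t_i$ nats, so its precision is at best $e^{-I_j/d}$. To keep the error on target, the next suboptimal action must satisfy $\log t_{j+1}\lesssim(\lambda-1)I_j$. Thus $I_j$ grows by at most a factor $\lambda$ each time. With one state and two actions, bounded total $\ell_\infty$ error costs $\Delta_{\min}\log_2\log T\pm O(1)$.

If the horizon is known, the first signal can be late, and constant regret already gives a polynomial saving.

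**Proposition 1.** *In the stateless case, consider deterministic learners and predictors that know $T$. For an integer $m\ge k-1$, let $E(T,m)$ be the infimum of $\sup_{R^*}D_T^{(1)}$ over pairs with $G_T\le m$ for every $R^*$. Then*
$$\frac{T^{(1-1/k)^m}}{32(k-1)(m+2)}-1\ \le\ E(T,m)\ \le\ C_{k,m}\,T^{(1-1/k)^{m-k+1}}.$$
[Proof: A.3]

The two exponents differ by a factor less than $e$. The difference corresponds to the regret of trying every action once.

The learners above use a deliberate code. UCB1 (Auer et al., 2002) does not. It plays each action once, and afterwards maximizes $R^*(a)+\sqrt{2\log t/N_{t-1}(a)}$, where $N_t(a)$ counts plays of $a$.

**Proposition 2.** *In the stateless case, suppose that the learner runs UCB1 and $R^*$ has a unique best action. Let the predictor output any reward in $[0,1]^{\mathcal A}$ under which every observed action after round $k$ maximizes the UCB1 index. Then $G_T=O(\log T)$, $D_T^{(1)}=O(\log\log T)$ and $D_T^{(2)}=O(1)$, with constants depending on $R^*$.* [Proof: A.4]

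This predictor solves a linear feasibility problem. Its error is far below the $\sqrt T$ rate obtained from an exactly Boltzmann-rational agent.

### 4.2 Learner model: *Boltzmann learner*

A Boltzmann learner cannot signal with a single action, since every action also occurs by chance. On the other hand, its action frequencies give precision about $t^{-1/2}$ at no cost. The next theorem gives the price of any improvement.

**Theorem 2.**

*(a) For every Boltzmann learner and predictor and almost every $R^*$, both of the following hold almost surely.*

- *If $D_T^{(1)}=o(\sqrt T)$ or $D_T^{(2)}=o(\log T)$, then $\displaystyle\liminf_{T\to\infty}\frac{L_T}{\log T}\ge\frac d{2\Gamma}$.*
- *If $D_T^{(1)}=O(T^\theta)$ with $0\le\theta<1/2$, then $\displaystyle\liminf_{T\to\infty}\frac{L_T}{\log T}\ge\frac{d(1-\theta)}\Gamma$.*

*(b) For each $\theta\in[0,1/2]$ there are a Boltzmann learner and a predictor such that, for every $R^*$, almost surely*
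$$D_T^{(1)}=O\Big(1+\frac{T^\theta}{\log^2T}\Big),\qquad D_T^{(2)}=O(1),\qquad\limsup_{T\to\infty}\frac{L_T}{\log T}\le\frac{d(1-\theta)}\Gamma .$$

*(c) There are a Boltzmann learner and a predictor such that, for every $R^*$, almost surely $L_T=O(1)$ and $D_T^{(1)}=O(\sqrt{T\log\log T})$.* [Proof: A.5]

Since $\Gamma\le2\beta|\mathcal S|$, we obtain a threshold that does not depend on the reward.

**Corollary 2.** *Suppose that a Boltzmann learner satisfies the $f$-guarantee with $f(n)=c\log n+O(1)$, where $0\le c<(k-1)/(4\beta)$. Then, for every predictor and almost every $R^*$, almost surely $\limsup D_T^{(1)}/\sqrt T>0$ and $\limsup D_T^{(2)}/\log T>0$.*

**Discussion.** In the upper bounds of Abdel Sadek et al., errors in the learner's estimate only hurt the predictor. Theorem 2 shows that such errors are necessary for beating $\sqrt T$.

One might expect the price to be $d(1/2-\theta)\Gamma^{-1}\log T$, because sampling supplies $\frac d2\log T$ of the required $d(1-\theta)\log T$ nats. The theorem shows that there is no such discount. Informally, a predictor that stays ahead of the sampling rate needs every digit before sampling would reveal it, so the learner pays for all of them.

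## 5 Conclusion

We have found the least cost at which a learner can reveal its preferences in both models of Abdel Sadek et al. Linear error gives way at regret of order $\log\log T$, and the Boltzmann rate $\sqrt T$ gives way at estimation error of order $\log T$.

**Scope of the assumptions.** The proofs of the lower bounds remain valid if the learner is told $R^*$ in advance, so they measure the cost of communication alone. The constructions need exact rewards, exact timing and a known learning algorithm. They mark the limit of any impossibility theorem that covers all learners, and are not proposed as models of people.

**Future work.** Two extensions seem natural. One is to MDPs in which the optimal policy leaves some states transient, so that their weights $v_t(s)$ vanish. The other is to predictors that see the learner's actions with noisy timestamps.

## A Proofs for Main Results

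### A.1 Preliminary lemmas

Let $x(R)\in\mathbb R^d$ have coordinates $Q^*(s,a)-Q^*(s,a_0)$ for $a\ne a_0$, where $Q^*$ is computed from $R$. Write $x^*=x(R^*)$, and define $x_t$ from $Q_t$ in the same way. Both error measures depend on $Q_t$ only through $x_t$.

We use the metric $\operatorname{dist}(x,y)=\min\{1,\|x-y\|\}$ and write $e_t=\operatorname{dist}(x_t,x^*)$. Constants $C$ may change from line to line.

A *tour* starting at a given round is the shortest run of consecutive rounds in which every state is visited. In the stateless case a tour is one round.

**Lemma 1.** *There is $H=H(\mu)$ such that, for any learner and any past, a tour has conditional expected length at most $H$. Moreover, $\liminf N_t(s)/t>0$ almost surely for every $s$.*

*Proof.* Fix $s$. Put $S_0=\{s\}$ and
$$S_{i+1}=S_i\cup\{s':\mu(S_i|s',a)>0\text{ for all }a\}.$$
If $S_{i+1}=S_i\ne\mathcal S$, then some deterministic policy never enters $S_i$ from outside, contradicting ergodicity. Hence $S_{|\mathcal S|-1}=\mathcal S$.

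Let $\mu_{\min}$ be the least positive transition probability. Every window of $|\mathcal S|$ rounds contains $s$ with conditional probability at least $\mu_{\min}^{|\mathcal S|}$. Both claims follow by comparison with independent Bernoulli trials. ∎

**Lemma 2.** *There are $B\ge1$ and $C$, depending only on $\mu$, such that $\|Q^*\|\le B$ and $\|x(R)\|\le B$ for all $R$, and*
$$\operatorname{vol}\{R:\|x(R)-y\|\le\delta\}\le C\delta^d\qquad\text{for all }y\text{ and }\delta>0.$$
*In particular, $\Delta_{\min}>0$ for almost every $R$.*

*Proof.* The pair $(g,Q^*)$ is the unique normalized solution of the evaluation equation of a greedy deterministic policy. It is therefore one of finitely many linear functions of $R$, and so is bounded.

Let $h$ have coordinates $Q^*(s,a_0)-Q^*(s_0,a_0)$ for $s\ne s_0$. Equation (1) expresses $R$ as a Lipschitz function of $(x,h,g)$, which has $d+|\mathcal S|=|\mathcal S|k$ coordinates. The set in the statement lies in the image of a box of volume $O(\delta^d)$. A Lipschitz map between spaces of equal dimension increases volume by at most a constant factor, which proves the bound.

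It follows that preimages of null sets under $x$ are null. Finally, $\Delta_{\min}=0$ places $x$ in a finite union of hyperplanes. ∎

For $u\in\mathbb R^{\mathcal A}$ let $\operatorname{osc}u=\max u-\min u$. If $p=\pi^\beta(q)$ and $p'=\pi^\beta(q+u)$, then
$$\Big|\log\frac{p'(a)}{p(a)}\Big|\le\beta\operatorname{osc}u,\qquad\mathrm{KL}(p\|p'),\ \mathrm{KL}(p'\|p)\le\frac{\beta^2}8(\operatorname{osc}u)^2.\tag{2}$$
The first bound is immediate, and the second is Hoeffding's lemma.

By (2), the ratio defining $\Gamma_s$ is at most $2\beta$ and tends to zero as $u\to0$. Its numerator is at most $\log(1/\min_ap_s^*(a))$, so it also tends to zero as $\|u\|\to\infty$. It is continuous, and positive for nonconstant $u$. It therefore attains a positive maximum.

**Lemma 3.** *For $r\in\{1,2\}$ we have $D_T^{(r)}\le C\sum_{t\le T}\|x_t-x^*\|^r$, with $C$ independent of $R^*$. Also, almost surely, $\sum_{t\le T}e_t^r=O(1+D_T^{(r)})$.*

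*Proof.* Let $u=Q_t(s,\cdot)-Q^*(s,\cdot)$. Both $\|\bar u\|$ and $\max_a|u(a)-u(a_0)|$ lie between $\frac12\operatorname{osc}u$ and $\operatorname{osc}u$. Together with (2) and $v_t\le1$, this gives the first claim.

Log-ratios of probabilities are Lipschitz near $p_s^*$. Pinsker's inequality therefore bounds the KL term below by a positive constant times $\min\{1,\operatorname{osc}u\}^2$. By Lemma 1, the weights are eventually bounded away from zero. This gives the second claim. ∎

### A.2 Proof of Theorem 1

Put $\rho=(1-\theta)/r$, so that $\lambda=1+1/(d\rho)$.

**Part (a).** Collect all randomness in a variable $\omega$ whose law does not depend on the reward. It contains the randomness of both algorithms, the initial state, and an independent draw from $\mu(\cdot|s,a)$ for each triple $(t,s,a)$.

Fix $\omega$, a deterministic stationary policy $\pi$ and an integer $c\ge1$. We prove the bound for almost every $R^*$ whose unique greedy policy is $\pi$ and whose run satisfies
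$$\sum_{t\le T}e_t^r\le T^\theta\log^cT\quad\text{for all large }T.\tag{3}$$
This suffices, by Lemmas 2 and 3, a countable union over $(\pi,c)$, and Fubini's theorem.

*Step 1: each trajectory is accurate for few rewards.* Call round $t$ a *deviation* if $a_t\ne\pi(s_t)$. A *record* is a finite, possibly empty list $w=((t_1,b_1),\dots,(t_j,b_j))$ of increasing times and actions. It determines an infinite trajectory, which plays $b_i$ at time $t_i$ and follows $\pi$ otherwise. Let $x_t^w$ be the predictions along that trajectory. For $T\ge3$ define
$$X(w,T)=\Big\{R:\sum_{t\le T}\operatorname{dist}(x_t^w,x(R))^r\le T^\theta\log^cT\Big\}.$$
If $R,R'\in X(w,T)$, the triangle and Minkowski inequalities give
$$\operatorname{dist}(x(R),x(R'))\le2T^{-\rho}\log^cT.$$
On $[-B,B]^d$ the sup distance is at most $2B$ times $\operatorname{dist}$. Lemma 2 then gives
$$\operatorname{vol}X(w,T)\le C\,(T^{-\rho}\log^cT)^d.\tag{4}$$

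*Step 2: each record has a deadline.* Let
$$W(w)=\prod_{i\le j}4k\,t_i(1+\log t_i)^2.$$
Since $\sum_{t\ge1}t^{-1}(1+\log t)^{-2}\le2$, we have $\sum_w1/W(w)\le\sum_{j\ge0}2^{-j}=2$.

Let $T(w)$ be the least integer $T\ge3$ with $(T^{-\rho}\log^cT)^d\le1/W(w)$. Then $T(w)\to\infty$ as $W(w)\to\infty$, and
$$\log T(w)\le\frac{\log W(w)}{d\rho}+O\big(\log(2+\log W(w))\big).\tag{5}$$
By (4) and Borel–Cantelli, almost every reward lies in only finitely many of the sets $X(w,T(w))$. Also by (4), for each $w$ the rewards lying in $X(w,T)$ for all large $T$ form a null set. Discard these countably many null sets.

Take a remaining $R^*$ that satisfies (3). Its run has infinitely many deviations, since otherwise it would lie in $X(w,T)$ for one $w$ and all large $T$. Let $t_1<t_2<\cdots$ be their times, and let $w_j$ record the first $j$ of them.

If $t_{j+1}>T(w_j)$, the run agrees with the trajectory of $w_j$ through round $T(w_j)$. For large $j$, (3) then gives $R^*\in X(w_j,T(w_j))$. This happens only finitely often, so
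$$t_{j+1}\le T(w_j)\quad\text{for all large }j.\tag{6}$$

*Step 3: the recursion.* Let $I_j=\sum_{i\le j}\log t_i$. Then
$$\log W(w_j)=I_j+j\log(4k)+2\sum_{i\le j}\log(1+\log t_i).$$
The last sum is at most $I_j$. Hence (5) and (6) give $I_{j+1}\le C(I_j+j)$, and so $\log(1+I_j)=O(j)$.

The last sum is also at most $j\log(1+I_j)=O(j^2)$. Applying (5) and (6) again gives
$$I_{j+1}\le\lambda I_j+O(j^2).$$
Since $\sum_jj^2\lambda^{-j}<\infty$, we conclude that $\log t_j\le I_j=O(\lambda^j)$. There are thus at least $\log\log T/\log\lambda-O(1)$ deviations by time $T$, and each costs at least $\Delta_{\min}$.

**Part (b).** Divide time into consecutive tours. Both parties can see where each tour ends.

*The code.* In tour $i\le k$ the learner plays the $i$th action in every state. It then knows $R^*$. It computes a greedy policy $\pi^*$ and a pair $(s^\circ,b^\circ)$ with $b^\circ\ne\pi^*(s^\circ)$ and $\Delta(s^\circ,b^\circ)=\Delta_{\min}$. In tour $k+1$ it follows $\pi^*$, which reveals $\pi^*$ to the predictor.

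Rescale the coordinates of $x^*$ from $[-B,B]$ to $[0,1]$ and interleave their binary expansions. The first $J$ bits locate $x^*$ to within $4B\,2^{-J/d}$. Define
$$J_j=\lfloor\lambda^j\rfloor+j^2-1,\qquad h_j=J_j-J_{j-1}.$$
Then $J_0=0$ and
$$(\lambda-1)\lambda^{j-1}\le h_j\le(\lambda-1)\lambda^{j-1}+2j.\tag{7}$$

Epoch $j\ge1$ consists of the next $2^{h_j}$ tours, and the next $h_j$ bits select one of these tours. The learner follows $\pi^*$ throughout, except that it plays $b^\circ$ at the first visit to $s^\circ$ in the selected tour. The predictor reads the bits from the position of this deviation. During epoch $j$ it outputs a point of the cube consistent with the first $J_{j-1}$ bits. Before epoch 1 it outputs zero.

*Error.* Let $\ell_j$ be the length of epoch $j$, and let $\ell_0$ be the total length of the first $k+1$ tours. Lemma 3 and the inequality $\min\{T,\ell_j\}\le T^\theta\ell_j^{1-\theta}$ give
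$$\sup_TT^{-\theta}D_T^{(r)}\le C\ell_0+C\sum_{j\ge1}\ell_j^{1-\theta}\,2^{-rJ_{j-1}/d}.$$
By Lemma 1, $\mathbb E\ell_0\le(k+1)H$ and $\mathbb E\ell_j\le H2^{h_j}$. By Jensen's inequality, the $j$th term has expectation at most $C\,2^{r(\rho h_j-J_{j-1}/d)}$. Using (7) and $\rho(\lambda-1)=1/d$,
$$\rho h_j-\frac{J_{j-1}}d\le2\rho j+\frac{2-(j-1)^2}d .$$
The expectations are therefore summable, uniformly in $R^*$.

*Regret.* The first $k+1$ tours cost at most $2B\ell_0$, and each epoch costs $\Delta_{\min}$. Epoch $j+1$ starts after round $2^{h_j}$. By (7), at most $\log\log T/\log\lambda+C$ epochs have started by time $T$. ∎

### A.3 Proof of Proposition 1

Here $d=k-1$. Put $\lambda=1+1/d$, so that $1/\lambda=1-1/k$.

**Lower bound.** Take any admissible pair, and let $E$ be the larger of $1$ and its worst-case error. We may assume $E<\infty$.

Restrict to rewards with $R(a_0)=1$ and all other coordinates in $[0,1/(m+2)]$. Call a play other than $a_0$ a deviation. No run has $m+1$ deviations, because they would cost at least $(m+1)^2/(m+2)>m$.

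If two of these rewards produce the same actions through round $\tau\le T$, they produce the same predictions through that round. Their centered versions are then within $2E/\tau$ of each other, so the rewards are within $4E/\tau$.

Define
$$V_0=(m+2)^{-d},\qquad\psi_j=32dE\,V_j^{-1/d},\qquad V_{j+1}=V_j/\psi_j,\qquad\tau_j=\lceil8EV_j^{-1/d}\rceil.$$
Then $2d\tau_j\le\psi_j$ and $\psi_{j+1}=\psi_j^\lambda$.

Suppose that $\psi_m\le T$. We claim that, for each $j\le m+1$, some set $X_j$ of $d$-dimensional outer volume at least $V_j$ consists of rewards whose runs have at least $j$ deviations and share the first $j$. This is clear for $j=0$.

Given $X_j$ with $j\le m$, consider its members that have no $(j+1)$th deviation by round $\tau_j\le T$. They share their actions through $\tau_j$. They therefore form a set of diameter at most $V_j^{1/d}/2$, and of outer volume at most $V_j/2$.

The other members fall into at most $d\tau_j$ classes, according to the time and action of the next deviation. One class has outer volume at least $V_j/(2d\tau_j)\ge V_{j+1}$. This proves the claim.

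But $X_{m+1}$ must be empty. Hence $T<\psi_m=(32d(m+2)E)^{\lambda^m}$, which gives the lower bound.

**Upper bound.** Let $n=m-d$ and $F=T^{\lambda^{-n}}$. Run the code of Theorem 1(b) for only $n$ epochs, with $h_j=\lceil\lambda^{j-1}\log_2F\rceil$, and then play the best action. The regret is at most $d+n=m$.

After $j$ epochs the predictor has at least $d(\lambda^j-1)\log_2F$ bits, so its error per round is $O(F^{1-\lambda^j})$. Epoch $j+1$ lasts at most $2F^{\lambda^j}$ rounds and contributes $O(F)$. The rounds after epoch $n$ contribute $O(TF^{1-\lambda^n})=O(F)$. The first $k+1$ rounds contribute $O(k)$. ∎

### A.4 Proof of Proposition 2

Let $a^*$ be the best action and put $U_t(a)=\sqrt{2\log t/N_{t-1}(a)}$. Fix $a\ne a^*$, with gap $\Delta\in(0,1]$.

If $a$ is played at a time $\tau>k$, then $U_\tau(a)\ge\Delta$. Hence $N_t(a)\le2\log t/\Delta^2+1$. It follows that $G_T=O(\log T)$ and $N_t(a^*)=t-O(\log t)$.

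Let $\tau=t-O(\log t)$ be the last play of $a^*$ up to time $t$. At that time
$$U_\tau(a)\le\Delta+U_\tau(a^*)=\Delta+O\big(\sqrt{\log t/t}\big).$$
Solving for $N_{\tau-1}(a)$ and combining with the upper bound gives
$$\frac{2\log t}{\Delta^2}-o(1)\le N_t(a)\le\frac{2\log t}{\Delta^2}+1.\tag{8}$$

Since $2\log2>1$, (8) shows that $a$ is played in $(t/2,t]$ for all large $t$. It also shows that only $O(1)$ suboptimal plays occur in $(t/4,t]$.

Choose a play of $a$ in $(t/2,t]$. Let $\tau_1$ be the last play of $a^*$ before it, and let $\tau_2$ be the first play of $a$ after $\tau_1$. Then $\tau_2-\tau_1=O(1)$. The two rounds use the same count of $a$, which is $\Theta(\log t)$. Their counts of $a^*$ are $\Theta(t)$ and differ by one. With $\phi_\tau=U_\tau(a)-U_\tau(a^*)$, this gives
$$|\phi_{\tau_2}-\phi_{\tau_1}|=O\Big(\frac1{t\log t}\Big)+O\Big(\frac{\sqrt{\log t}}{t^{3/2}}\Big)=O\Big(\frac1{t\log t}\Big).$$

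Every reward $R$ consistent with these two rounds, including $R^*$, satisfies $\phi_{\tau_1}\le R(a^*)-R(a)\le\phi_{\tau_2}$. Applying this to each $a\ne a^*$ gives $\|x_{t+1}-x^*\|=O(1/(t\log t))$. Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 2

The lower bound compares the learner with a process driven by the predictor's own estimates. This comparison is what removes the contribution of ordinary sampling.

**Lemma 4.** *Fix a Boltzmann learner. Let $y_t\in\mathbb R^d$ be a function of the seed and the first $t$ state–action pairs. Let $z_t\in[-B,B]^d$ be a function of the seed and the first $t-1$ pairs. For almost every $R^*$, the following holds almost surely for all $\rho>0$. If*
$$V_T:=\sum_{t\le T}\|z_t-x^*\|^2=o(\log T)\qquad\text{and}\qquad\|y_T-x^*\|\le T^{-\rho+o(1)},$$
*then $\liminf L_T/\log T\ge d\rho/\Gamma$.*

*Proof.* Let $\mathbb P_R$ be the law of the seed and trajectory under reward $R$. Let $q_t$ be the Boltzmann policy at $s_t$ whose action-value differences are given by $z_t$. Let $\mathbb Q$ be the law obtained by drawing $a_t$ from $q_t$ instead of $\hat p_t$. It does not depend on $R$. The log-likelihood ratio of the first $T$ rounds is
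$$\Lambda_T=\sum_{t\le T}\log\frac{\hat p_t(a_t)}{q_t(a_t)}.$$

*Step 1: accuracy makes $\Lambda_T$ large.* Fix rationals $\rho',\eta>0$. A change of measure, Fubini's theorem and Lemma 2 give
$$\begin{aligned}
&\int\mathbb P_R\Big(\|y_T-x(R)\|\le T^{-\rho'},\ \Lambda_T\le(d\rho'-\eta)\log T\Big)\,dR\\
&\qquad\le T^{d\rho'-\eta}\;\mathbb E_{\mathbb Q}\operatorname{vol}\{R:\|y_T-x(R)\|\le T^{-\rho'}\}\ \le\ CT^{-\eta}.
\end{aligned}$$
This is summable along $T=2^n$. Apply Borel–Cantelli for all rational $\rho'$ and $\eta$. For almost every $R^*$, almost surely, the hypothesis on $y_T$ then implies
$$\liminf_n\frac{\Lambda_{2^n}}{\log2^n}\ge d\rho.\tag{9}$$

*Step 2: the learner pays for $\Lambda_T$.* Let $\bar\Lambda_T=\sum_{t\le T}\mathrm{KL}(\hat p_t\|q_t)$. Then $\Lambda_T-\bar\Lambda_T$ is a martingale under $\mathbb P_{R^*}$.

Since $z_t$ is bounded, the ratios $\hat p_t(a)/q_t(a)$ lie in a fixed interval $[0,C]$. On that interval $\xi\log^2\xi\le C'(\xi\log\xi-\xi+1)$, because the quotient extends continuously to $\xi=0$ and $\xi=1$. Take $\xi=\hat p_t(a)/q_t(a)$, multiply by $q_t(a)$, and sum over $a$. This bounds the martingale's predictable quadratic variation by $C'\bar\Lambda_T$.

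A square-integrable martingale $M$ converges almost surely on $\{\langle M\rangle_\infty<\infty\}$, and is $o(\langle M\rangle_T)$ almost surely otherwise (Williams, 1991, §§12.13–12.14). Hence, almost surely,
$$\Lambda_T\le(1+o(1))\bar\Lambda_T+O(1).\tag{10}$$

Write $p=p_{s_t}^*$ and $\kappa_t=\mathrm{KL}(\hat p_t\|p)$. By (2) and Pinsker's inequality, for any $\eta>0$,
$$\begin{aligned}
\mathrm{KL}(\hat p_t\|q_t)&=\kappa_t+\mathrm{KL}(p\|q_t)+\sum_a(\hat p_t(a)-p(a))\log\frac{p(a)}{q_t(a)}\\
&\le\kappa_t+C\|z_t-x^*\|^2+C\sqrt{\kappa_t}\,\|z_t-x^*\|\\
&\le(1+\eta)\kappa_t+C_\eta\|z_t-x^*\|^2.
\end{aligned}$$
The definition of $\Gamma_s$ gives $\sum_{t\le T}\kappa_t\le\Gamma L_T$. Therefore $\bar\Lambda_T\le(1+\eta)\Gamma L_T+C_\eta V_T$.

Combine this with (9), (10) and $V_T=o(\log T)$, and let $\eta\to0$. This proves the claim along powers of two. Since $L_T$ is nondecreasing, it holds along all $T$. ∎

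**Part (a).** We first convert a cumulative guarantee into a guarantee at each time. Let $E_T=\sum_{t\le T}e_t$. Among $x_1,\dots,x_T$, let $y_T$ be the first point $y$ that minimizes $\sum_{t\le T}\operatorname{dist}(x_t,y)$.

The candidate with the smallest $e_t$ makes this sum at most $2E_T$. The triangle inequality then gives
$$\operatorname{dist}(y_T,x^*)\le3E_T/T.\tag{11}$$
In both cases below, set $z_1=0$.

Suppose that $D_T^{(1)}=o(\sqrt T)$. Let $z_t$ be the coordinatewise projection of $y_{t-1}$ onto $[-B,B]^d$. Lemma 3 and (11) give $\|y_t-x^*\|=o(t^{-1/2})$, so $V_T=o(\log T)$. Lemma 4 applies with $\rho=1/2$. If moreover $D_T^{(1)}=O(T^\theta)$ with $\theta<1/2$, it applies with $\rho=1-\theta$.

Suppose instead that $D_T^{(2)}=o(\log T)$. Let $z_t$ be the projection of $x_{t-1}$. By Lemma 3,
$$V_T\le4B^2\Big(1+\sum_{t\le T}e_t^2\Big)=o(\log T).$$
Cauchy–Schwarz gives $E_T=o(\sqrt{T\log T})$. By (11), Lemma 4 applies with $\rho=1/2$.

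**Part (b).** Let $\rho=1-\theta\in[1/2,1]$. By Lemma 3, the error bounds follow if $\|x_t-x^*\|=O(t^{-\rho}/\log^2t)$ almost surely. Define
$$n_j=\lceil e^{j^2}\rceil,\qquad\delta_j=e^{-\rho(j+2)^2},\qquad K_j=\lceil5\delta_{j-1}/\delta_j\rceil,\qquad M_j=K_j^d.$$
Then $\log M_j=2d\rho j+O(1)$. Fix $j_0$ such that $j^2M_j\le n_j$ and $2n_j\le n_{j+1}$ for all $j\ge j_0$.

*Step 1: the messages.* Message $j$ lists the residues of $\lfloor x_i^*/\delta_j\rfloor$ modulo $K_j$, for $i=1,\dots,d$. It takes one of $M_j$ values.

This message turns any estimate $y$ with error at most $\delta_{j-1}$ into one with error at most $\delta_j$. Indeed, the point $\delta_j\lfloor x_i^*/\delta_j\rfloor$ is within $2\delta_{j-1}$ of $y_i$. Grid points with the same residue are at least $5\delta_{j-1}$ apart, so the one nearest to $y_i$ is correct.

*Step 2: the learner.* Epoch $j\ge j_0$ has $M_j$ slots, one for each value of the message. At each state, slot $m$ consists of the visits numbered
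$$n_j+(m-1)j^2+1,\ \dots,\ n_j+mj^2.$$

The learner uses $\hat Q_t=0$ until it has tried every state–action pair. By Lemma 1 this takes an almost surely finite time. It then computes $Q^*$ and a maximizer $u_s$ for each $\Gamma_s$, and sets
$$b_j=\frac{\log M_j+j^{3/4}}\Gamma,\qquad\nu_{j,s}=\min\Big\{j^2,\Big\lceil\frac{b_j}{\|u_s\|}\Big\rceil\Big\}.$$
From then on it uses $\hat Q_t=Q^*$, with one exception. In the slot indexed by message $j$, it uses $Q^*(s,\cdot)+u_s$ on the first $\nu_{j,s}$ visits to each state $s$.

Only epochs with $j\le\sqrt{\log T}$ start by time $T$. Almost surely, therefore,
$$L_T\le O(1)+\sum_{j\le\sqrt{\log T}}\big(b_j+\max_s\|u_s\|\big)=\Big(\frac{d\rho}\Gamma+o(1)\Big)\log T.$$

For the analysis, generate the action at the $n$th visit to $s$ from an independent uniform variable indexed by $(s,n)$. An ideal learner that knows $R^*$ from the start, and skips the initial phase, produces an array of independent actions. The actual array agrees with it in all but finitely many entries. We apply the probability bounds below to the ideal array. Their almost-sure conclusions carry over to the actual one.

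*Step 3: decoding.* Let $\bar p_{j,s}$ be the empirical distribution of the first $n_j$ actions at $s$, after adding one to each count. At most $j^3$ of these actions are perturbed. Hoeffding's inequality and Borel–Cantelli give
$$\|\bar p_{j,s}-p_s^*\|=O(e^{-j^2/3})\quad\text{almost surely}.\tag{12}$$

If a slot has actions $A_{s,1},\dots,A_{s,j^2}$ at state $s$, define its score as
$$\sum_s\ \max_{1\le\nu\le j^2}\ \max_q\ \sum_{i\le\nu}\log\frac{q(A_{s,i})}{\bar p_{j,s}(A_{s,i})},$$
where $q$ ranges over distributions on $\mathcal A$. The predictor decodes message $j$ as a slot of largest score. By (12), replacing $\bar p_{j,s}$ with $p_s^*$ changes all scores by $o(1)$, uniformly over slots. Let $Y$ denote a score after this replacement.

Consider an unperturbed slot. For fixed $s$, $\nu$ and $q$, the product $\prod_{i\le\nu}q(A_{s,i})/p_s^*(A_{s,i})$ has mean one. The maximizing $q$ is the empirical distribution, which has at most $(j^2+1)^k$ possible values. Bound each maximum by a sum and use independence across states. This gives
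$$\mathbb Ee^Y\le\big(j^2(j^2+1)^k\big)^{|\mathcal S|}.$$
By Markov's inequality and a union bound, the probability that some unperturbed slot has $Y\ge\log M_j+\sqrt j$ is at most $j^{O(1)}e^{-\sqrt j}$.

In the perturbed slot, choose $\nu=\nu_{j,s}$ and $q=\pi^\beta(Q^*(s,\cdot)+u_s)$. Since $b_j=O(j)$, the cap $j^2$ is inactive for large $j$. Thus $Y$ is at least a sum of $O(j)$ independent, uniformly bounded variables, with mean
$$\sum_s\nu_{j,s}\,\Gamma_s\|u_s\|\ \ge\ b_j\Gamma=\log M_j+j^{3/4}.$$
By Hoeffding's inequality, $Y<\log M_j+\frac12j^{3/4}$ has probability $e^{-\Omega(\sqrt j)}$.

Both failure probabilities are summable. Almost surely, all but finitely many messages are decoded correctly.

*Step 4: reconstruction.* The predictor starts afresh after each epoch, so early decoding errors do not persist. For $j\ge2j_0$ it begins with the estimate whose coordinates are
$$\beta^{-1}\log\big(\bar p_{j,s}(a)/\bar p_{j,s}(a_0)\big).$$
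By (12), this estimate has error $O(e^{-j^2/3})$. For large $j$ the error is below $\delta_{\lfloor j/2\rfloor}$, because $\delta_{\lfloor j/2\rfloor}\ge e^{-(j/2+2)^2}$. The predictor then applies messages $\lfloor j/2\rfloor+1,\dots,j$ as in Step 1. Almost surely, the result has error at most $\delta_j$ for all large $j$.

At time $t$ the predictor uses the largest $j\ge2j_0$ with $\min_sN_{t-1}(s)\ge2n_j$, and outputs zero if there is none. For this $j$ we have $\min_sN_{t-1}(s)<2n_{j+1}$. Lemma 1 then gives $t=O(e^{(j+1)^2})$ almost surely. Hence
$$\delta_j=e^{-\rho(j+1)^2}e^{-\rho(2j+3)}=O(t^{-\rho}e^{-j})=O(t^{-\rho}/\log^2t),$$
as required.

**Part (c).** Let the learner use $\hat Q_t=0$ until it has tried every pair, and $\hat Q_t=Q^*$ afterwards. Then $L_T=O(1)$ almost surely.

Let the predictor output $\beta^{-1}$ times the log-ratios of the action counts at each state, with one added to each count. This is a smoothed form of the averaging strategy of Abdel Sadek et al. By the coupling in part (b), the actions at each state agree with an i.i.d. sequence from $p_s^*$ in all but finitely many entries. The law of the iterated logarithm and Lemma 1 give $\|x_t-x^*\|=O(\sqrt{\log\log t/t})$ almost surely. Lemma 3 completes the proof. ∎
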